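# Exact Convergence Rates of EM and Parameter-Expanded ECME for Penalized and High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pólya-Gamma EM algorithm is a stable but often slow way to fit a logistic regression. Henderson and Ouyang (2023) accelerated it by optimally rescaling each update, which gives a parameter-expanded ECME (PX-ECME) algorithm. Their main theorem states that, without a penalty, PX-ECME is locally no slower than EM. We strengthen this result in two ways. First, we obtain both rates exactly for a class of nonsmooth penalties that includes the lasso and the elastic net, with no strict complementarity assumption, and we characterize when the comparison is strict. Second, for Gaussian covariates with $p/n\to\kappa$, we find the limits of both rates, for every ridge penalty and, without a penalty, for every $\kappa$ below the separation threshold. At distance $\delta$ from that threshold, the speed-up diverges like an explicit multiple of $\log(1/\delta)/\log\log(1/\delta)$, even when there is no signal. For small $\delta$, no likelihood search over a subspace of dimension $o(n)$ has a better limiting rate than the single rescaling. Under a heavy ridge penalty, the two limiting rates coincide.

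## 1 Introduction

Monotone algorithms are attractive for logistic regression because they improve the objective function from any starting value. A leading example is the algorithm of Jaakkola and Jordan (2000), which is the EM algorithm for the Pólya-Gamma augmentation (Polson et al. 2013, Scott and Sun 2013). Its weakness is slow convergence. Drawing on parameter expansion (Liu et al. 1998) and the ECME algorithm (Liu and Rubin 1994), Henderson and Ouyang (2023) proposed multiplying each EM update by the scalar that maximizes the penalized likelihood.

Theorem 1 of Henderson and Ouyang (2023) gives the Jacobian of this PX-ECME iteration and states that the local rates satisfy $r_{PX}\le r_{EM}$, provided that there is no penalty and the maximizer is nonzero. It does not cover the penalized problems for which the method was designed, and it does not say how large the improvement is. In their experiments the improvement is roughly tenfold in the unpenalized problems and small in a ridge-penalized one.

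In this article, we determine both rates, first for a fixed dataset with a possibly nonsmooth penalty, and then in the limit where the number of covariates is proportional to the sample size.

The classical theory of EM rates rests on a Jacobian matrix (Dempster et al. 1977). Green (1990) treats smooth penalties, and Durante and Rigon (2019) give the Jacobian of Pólya-Gamma EM. He and Liu (2012) explain that ECME gains when its search subspace contains the slow directions of EM. With a lasso penalty a Jacobian need not exist. For proximal gradient methods, Liang et al. (2017) recover a linearization under a nondegeneracy condition, and error bounds give upper bounds on the rate without that condition (Drusvyatskiy and Lewis 2018). Two upper bounds cannot rank two algorithms, so we derive exact rates, using the second-order calculus of Rockafellar and Wets (1998).

In high dimensions, Candès and Sur (2020) located the threshold beyond which the maximum likelihood estimate does not exist. Sur and Candès (2019), Salehi et al. (2019) and Koriyama and Bellec (2025) describe the estimate through three scalar equations. The work closest to our second result uses the Kac–Rice formula to study the Hessian of an empirical risk at its critical points (Maillard et al. 2020). In this way Asgari et al. (2025) obtain the limiting spectral distribution at the minimizer, and Maillard et al. (2026) investigate outlying eigenvalues. We borrow the idea of conditioning on the minimizer from these papers. The rates of EM and PX-ECME are extreme generalized eigenvalues of pairs of data-dependent matrices, so a spectral distribution does not determine them. To our knowledge, neither limit was previously known.

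Section 2 recalls the algorithms, and Section 3 gives their exact rates under a penalty. Section 4 derives the high-dimensional limits and the size of the speed-up. Section 5 discusses what remains open. The proofs are in Appendices A–C.

## 2 Review of the Pólya-Gamma EM and PX-ECME Algorithms

Let $\mathbf X$ be the $n\times p$ design matrix with rows $x_i^T$, let $y_i\in\{0,\dots,m_i\}$ with $m_i\ge1$, and let $\mathbf S=\mathrm{diag}(s_i)$ contain nonnegative weights. The aim is to minimize $F=-\ell+P$, where $P$ is a penalty and
$$\ell(\beta)=\sum_{i=1}^n s_i\{y_ix_i^T\beta-m_i\log(1+e^{x_i^T\beta})\}.$$
Put $\pi(z)=1/(1+e^{-z})$. The Newton–Raphson and EM weight functions are
$$\nu(z)=\pi(z)\pi(-z),\qquad \omega(z)=\frac{\tanh(z/2)}{2z},\qquad \omega(0)=\tfrac14 .$$
Both are even, and $\nu(z)/\omega(z)=z/\sinh z$, so $0<\nu\le\omega\le1/4$. Write $\mathbf R(\beta)=\mathrm{diag}\{m_i\nu(x_i^T\beta)\}$, $\mathbf W(\beta)=\mathrm{diag}\{m_i\omega(x_i^T\beta)\}$ and $\|h\|_{\mathbf M}^2=h^T\mathbf Mh$. The two updates are
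$$G_{EM}(\beta)=\arg\min_b\Big\{-\nabla\ell(\beta)^Tb+\tfrac12\|b-\beta\|^2_{\mathbf X^T\mathbf S\mathbf W(\beta)\mathbf X+\mathbf H(\beta)}+P(b)\Big\},\tag{1}$$
$$G_{PX}(\beta)=\hat\rho\,G_{EM}(\beta),\qquad \hat\rho\in\arg\min_{\rho\in\mathbb R}F\{\rho\,G_{EM}(\beta)\}.$$
Here $\mathbf H(\beta)$ is positive semi-definite and continuous in $\beta$. The choice $\mathbf H=0$ gives EM and PX-ECME. Other choices give the generalized algorithms of Henderson and Ouyang (2023), including proximal gradient descent and its rescaled version.

## 3 Rates of Convergence for Penalized Logistic Regression

### 3.1 Penalty Functions and the Definition of the Rate

We make the following assumptions.

1. $P=P_0+P_1$. The function $P_1$ is convex and twice continuously differentiable. The function $P_0:\mathbb R^p\to(-\infty,\infty]$ is convex, lower semicontinuous and positively homogeneous, with $P_0(0)=0$.
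2. $\mathbf X^T\mathbf S\mathbf X+\nabla^2P_1$ is everywhere positive definite, and $F$ has a minimizer $\beta^*$.
3. With $\xi=\nabla\ell(\beta^*)-\nabla P_1(\beta^*)$, the functions
$$\Delta_\varepsilon(h)=2\varepsilon^{-2}\{P_0(\beta^*+\varepsilon h)-P_0(\beta^*)-\varepsilon\xi^Th\}$$
epi-converge to a function $\Delta$ as $\varepsilon\downarrow0$.

The third condition is twice epi-differentiability. It holds for every polyhedral $P_0$. In that case $\Delta(h)=0$ if the directional derivative of $P_0$ at $\beta^*$ along $h$ equals $\xi^Th$, and $\Delta(h)=\infty$ otherwise. Thus the lasso, elastic net, fused lasso and sign constraints are covered, including at values of the tuning parameter where the active set changes.

Since the updates need not be differentiable, we define the rate of a map $G$ with fixed point $\beta^*$ by
$$r(G)=\inf_{j\ge1}\Big(\limsup_{\beta\to\beta^*}\frac{\|G^j(\beta)-\beta^*\|}{\|\beta-\beta^*\|}\Big)^{1/j}.$$
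When a Jacobian exists, this is its spectral radius. We write $r_{EM}=r(G_{EM})$ and $r_{PX}=r(G_{PX})$. For $r$ near one, the number of iterations per digit of accuracy is about proportional to $1/(1-r)$.

### 3.2 Exact Rates of EM and PX-ECME

Define
$$\mathbf V=\mathbf X^T\mathbf S\mathbf R(\beta^*)\mathbf X+\nabla^2P_1(\beta^*),\qquad \mathbf E=\mathbf X^T\mathbf S\mathbf W(\beta^*)\mathbf X+\mathbf H(\beta^*)+\nabla^2P_1(\beta^*).$$
For $\beta^*\ne0$, let
$$\mathbf E_{PX}=\mathbf E-\frac{\mathbf E\beta^*\beta^{*T}\mathbf E}{\beta^{*T}\mathbf E\beta^*},\qquad\text{so that}\quad \|h\|^2_{\mathbf E_{PX}}=\min_{c\in\mathbb R}\|h+c\beta^*\|^2_{\mathbf E}.$$
The next theorem shows that the whole effect of rescaling is to replace $\mathbf E$ by $\mathbf E_{PX}$.

**Theorem 1.** *Under assumptions 1–3,*
$$1-r_{EM}=\min_h\frac{h^T\mathbf Vh+\Delta(h)}{h^T\mathbf Eh+\Delta(h)}.\tag{2}$$
*If $\beta^*=0$, then $r_{PX}=0$. Otherwise*
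$$1-r_{PX}=\min_h\frac{h^T\mathbf Vh+\Delta(h)}{h^T\mathbf E_{PX}h+\Delta(h)}.\tag{3}$$
*Each minimum is over the $h$ with a positive and finite denominator, and is taken to be one if there are none. In particular, $r_{PX}\le r_{EM}<1$. If $\beta^*\neq0$ and $r_{EM}>0$, then $r_{PX}=r_{EM}$ if and only if some minimizer in (2) satisfies $h^T\mathbf E\beta^*=0$.*

The case $P=0$, $\mathbf H=0$ gives the inequality of Henderson and Ouyang (2023). Our proof does not use theirs, whose last step treats a matrix of rank at most one as symmetric positive definite.

## 4 Rates of Convergence in High Dimensions

### 4.1 Review of Proportional Asymptotics

We now take $s_i=m_i=1$ and $\mathbf H=0$. The pairs $(x_i,y_i)$ are independent, with $x_i\sim N(0,\boldsymbol\Sigma)$ for a nonsingular $\boldsymbol\Sigma$ and $\mathbb P(y_i=1\mid x_i)=\pi(x_i^T\beta_0)$. We assume
$$p/n\to\kappa\in(0,\infty),\qquad \beta_0^T\boldsymbol\Sigma\beta_0=\gamma^2,\qquad P(\beta)=\tfrac12 n\eta\,\beta^T\boldsymbol\Sigma\beta,$$
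with fixed $\gamma,\eta\ge0$. For $\boldsymbol\Sigma=\mathbf I$ this is the usual ridge penalty.

Let $A$ have density $2\phi(a)\pi(\gamma a)$, where $\phi$ is the standard normal density, and let $Z\sim N(0,1)$ be independent of $A$. Write $y_\pm=\max(\pm y,0)$. The separation threshold of Candès and Sur (2020) is
$$\kappa_c=\min_{\tau\in\mathbb R}M(\tau),\qquad M(\tau)=\mathbb E(\tau A+Z)_-^2 .$$
We assume that $\eta>0$ or $\kappa<\kappa_c$.

Put $q(z)=\pi(-z)$. For $\alpha\in\mathbb R$ and $\sigma,\lambda>0$, let the random variable $z$ be the solution of $z=\alpha A+\sigma Z+\lambda q(z)$. Inside expectations, functions such as $q$, $\nu$ and $\omega$ are evaluated at $z$. We fix a solution $(\alpha,\sigma,\lambda)$ of the Sur–Candès equations
$$\mathbb E[Aq]=\eta\alpha,\qquad \lambda^2\,\mathbb E q^2=\kappa\sigma^2,\qquad \mathbb E\frac{\lambda\nu}{1+\lambda\nu}+\eta\lambda=\kappa .\tag{4}$$
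For $\eta=0$ and $\kappa<\kappa_c$, a unique solution exists (Koriyama and Bellec 2025, Theorem 2.7). Existence for $\eta>0$ is checked in Appendix B.

### 4.2 Limiting Rates of EM and PX-ECME

Two kinds of direction can slow the algorithms. The first kind makes up the bulk of the spectrum. For $0\le s<1$ put $d_s=\nu-s\omega$, and call $t>0$ *admissible* if $\inf_z\{1+td_s(z)\}>0$. Define
$$\psi_s(t)=\mathbb E\frac{td_s}{1+td_s}+\eta(1-s)t,$$
$$g_{\rm bulk}=\sup\{s\in(0,1):\psi_s(t)>\kappa\text{ for some admissible }t\}.$$
The function $\psi_s(t)$ is concave in $t$ and decreasing in $s$. Also $\psi_0$ is strictly increasing with $\psi_0(\lambda)=\kappa$, so $g_{\rm bulk}>0$. For $0<s<g_{\rm bulk}$, let $t_s$ be the smallest positive root of $\psi_s(t)=\kappa$. Then $t_s>\lambda$, $\psi_s'(t_s)>0$, and $t_s$ increases with $s$.

The second kind involves the plane spanned by $\beta_0$ and $\beta^*$. Let $\theta^*=(\alpha,\sigma)$ and $B=(z-\alpha A)/\sigma$. For $\theta\in\mathbb R^2$ and a square-integrable $w=w(A,Z)$ with $\mathbb E[wq]=0$, put $u=\theta_1A+\theta_2B+w$ and
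$$\mathcal V=\mathbb E[\nu u^2]+\eta\|\theta\|^2,\qquad \mathcal E_{EM}=\mathbb E[\omega u^2]+\eta\|\theta\|^2,$$
$$\mathcal E_{PX}=\mathcal E_{EM}-\frac{(\mathbb E[\omega zu]+\eta\theta^T\theta^*)^2}{\mathbb E[\omega z^2]+\eta\|\theta^*\|^2}.$$
With $\bullet$ standing for $EM$ or $PX$, define
$$\Phi_\bullet(t)=\inf_{(\theta,w):\ \mathcal E_\bullet>0}\frac{\mathcal V+\mathbb Ew^2/t}{\mathcal E_\bullet},\qquad g_\bullet=\sup\{s\in(0,g_{\rm bulk}):s<\Phi_\bullet(t_s)\}.\tag{5}$$
The numerator in (5) is at least $\mathbb Ew^2/t$, and by pointwise minimization over $w$ it is at least $\mathbb E[\nu(\theta_1A+\theta_2B)^2/(1+t\nu)]$. Hence $\Phi_\bullet$ is positive. It is also nonincreasing, and so
$$0<g_{EM}\le g_{PX}\le g_{\rm bulk}.$$

For comparison, consider the ECME algorithm that follows each EM step by minimizing $F$ over $G_{EM}(\beta)+\mathcal S$. The subspace $\mathcal S$ is fixed across iterations but may depend arbitrarily on the data. Let $r_{\mathcal S}$ be the rate of this algorithm.

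**Theorem 2.** *Suppose that $\eta>0$ or $\kappa<\kappa_c$. Then $\beta^*$ exists with probability tending to one, and*
$$1-r_{EM}\to g_{EM},\qquad 1-r_{PX}\to g_{PX}\qquad\text{in probability.}$$
*Moreover, if $j_n=o(n)$, then $1-r_{\mathcal S}\le g_{\rm bulk}+o_P(1)$ uniformly over all subspaces $\mathcal S$ of dimension at most $j_n$.*

### 4.3 The Size of the Speed-up

The ratio $g_{PX}/g_{EM}$ measures the limiting benefit of parameter expansion. It can be arbitrarily large, and it can equal one. Let $\tau_c$ minimize $M$, and put
$$v=1+\tau_c^2,\qquad \mu_\pm=\mathbb E(\tau_cA+Z)_\pm .$$
We write $a\sim b$ for $a/b\to1$.

**Theorem 3.** *Fix $\gamma\ge0$.*

*(a) Let $\eta=0$, $\kappa=\kappa_c-\delta$ and $L=\log(1/\delta)$. For all sufficiently small $\delta>0$, we have $g_{EM}<g_{PX}=g_{\rm bulk}$. As $\delta\downarrow0$,*
$$g_{EM}\sim\frac{1}{\mu_+\sqrt{2v}}\,\frac{\delta}{\sqrt L},\qquad g_{PX}\sim\frac{1}{\mu_-\sqrt{2v}}\,\frac{\delta\sqrt L}{\log L},\qquad \frac{g_{PX}}{g_{EM}}\sim\frac{\mu_+}{\mu_-}\,\frac{L}{\log L}.$$

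*(b) For fixed $\kappa>0$ and all sufficiently large $\eta$, we have $g_{EM}=g_{PX}=g_{\rm bulk}$.*

With no signal, $\kappa_c=1/2$, and part (a) reads $g_{EM}\sim\delta\sqrt{\pi/L}$ and $g_{PX}\sim\delta\sqrt{\pi L}/\log L$.

Near the threshold, EM is thus held back by an eigenvalue outside the bulk, and rescaling removes its effect completely. By Theorem 2, an exact search over even the $o(n)$ slowest eigenvectors of EM would not improve on the limiting rate of PX-ECME. Under a heavy ridge penalty there is no such eigenvalue to remove.

## 5 Discussion

We have replaced the inequality $r_{PX}\le r_{EM}$ by exact expressions for both sides, extended it to nonsmooth penalties, and evaluated it in high dimensions. The limits do not depend on $\boldsymbol\Sigma$. Theorem 3 also shows what a scalar expansion cannot do: both algorithms need $\delta^{-1+o(1)}$ iterations per digit near separation.

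All of these rates are local. Theorems 2 and 3 assume Gaussian covariates, no intercept and at most a quadratic penalty. In Theorem 3 the limit in $n$ is taken before the limit in $\delta$ or $\eta$. We do not know whether $g_{PX}=g_{\rm bulk}$ for all parameter values, or whether $g_{EM}<g_{PX}$ throughout the unpenalized region.

## Appendix A Proof of Theorem 1

Put $f=-\ell+P_1$ and $N(\beta)=P_0(\beta)-\xi^T\beta$. The vector $\xi=-\nabla f(\beta^*)$ is a subgradient of the homogeneous function $P_0$ at $\beta^*$. Hence $N\ge0$, $N(\beta^*)=0$ and $\Delta_\varepsilon(h)=2\varepsilon^{-2}N(\beta^*+\varepsilon h)$. It follows that $\Delta$ is nonnegative, convex, lower semicontinuous and positively homogeneous of degree two, with $\Delta(0)=0$. Homogeneity of $N$ also gives $\Delta_\varepsilon(h+c\beta^*)=\Delta_{\varepsilon/(1+\varepsilon c)}(h)/(1+\varepsilon c)$ for small $\varepsilon$. Therefore
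$$\Delta(h+c\beta^*)=\Delta(h)\qquad(c\in\mathbb R).\tag{6}$$

**Expansion of the EM update.** In (1), set $\beta=\beta^*+\varepsilon h'$ and $b=\beta^*+\varepsilon k$, where $\varepsilon\downarrow0$ and $h'\to h$. Divide by $\varepsilon^2$. Up to terms free of $k$, the result is $\Delta_\varepsilon(k)/2$ plus a function converging locally uniformly to $h^T\mathbf Vk+\|k-h\|_{\mathbf E}^2/2$. These convex objectives therefore epi-converge to the strongly convex function
$$h^T\mathbf Vk+\tfrac12\|k-h\|_{\mathbf E}^2+\tfrac12\Delta(k).\tag{7}$$
Under such convergence, minimum values and minimizers converge (Rockafellar and Wets 1998, Chapter 7). Let $\mathcal Th$ be the minimizer of (7). Then $\mathcal T$ is continuous and positively homogeneous, and $G_{EM}(\beta^*+h)=\beta^*+\mathcal Th+o(\|h\|)$. Such expansions can be composed, so by submultiplicativity
$$r_{EM}=\lim_{j\to\infty}\max_{\|h\|=1}\|\mathcal T^jh\|^{1/j}.$$

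**The rate of EM.** Put $\mathbf M=\mathbf E-\mathbf V\succeq0$ and $\mathcal D(k)=\|k\|^2_{\mathbf E}+\Delta(k)$. Up to a constant, (7) equals $\mathcal D(k)/2-k^T\mathbf Mh$. Let $r$ be the maximum of $\|k\|_{\mathbf M}^2/\mathcal D(k)$ on the unit sphere. It is attained by upper semicontinuity, and $r<1$ because $\mathbf V\succ0$. Formula (2) asserts that $r_{EM}=r$.

Optimality of $k=\mathcal Th$ along its own ray gives $\mathcal D(k)=k^T\mathbf Mh$. Thus
$$\|k\|_{\mathbf M}^2\le r\mathcal D(k)\le r\|k\|_{\mathbf M}\|h\|_{\mathbf M}.$$
So $\|\mathcal Th\|_{\mathbf M}\le r\|h\|_{\mathbf M}$ and $\|\mathcal Th\|_{\mathbf E}^2\le r\|h\|^2_{\mathbf M}$, which yields $r_{EM}\le r$.

If $r>0$ and $h$ attains the maximum, then for every $k$,
$$\tfrac12\mathcal D(k)-k^T\mathbf Mh\ge\frac{\|k\|^2_{\mathbf M}}{2r}-\|k\|_{\mathbf M}\|h\|_{\mathbf M}\ge-\frac r2\|h\|_{\mathbf M}^2,$$
with equality at $k=rh$. Hence $\mathcal Th=rh$ and $r_{EM}\ge r$.

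**The rate of PX-ECME.** If $\beta^*=0$, every search line contains $\beta^*$, so $G_{PX}\equiv0$. Suppose $\beta^*\ne0$, and let $b=G_{EM}(\beta^*+\varepsilon h')$. Convergence of the minimum values above gives $N(b)=O(\varepsilon^2)$. At $\rho=1+\varepsilon c$, the convex function $\rho\mapsto F(\rho b)$ has derivative
$$b^T\{\nabla f(\rho b)-\nabla f(\beta^*)\}+N(b)=\varepsilon\,\beta^{*T}\mathbf V(\mathcal Th+c\beta^*)+o(\varepsilon).$$
Locating its sign change gives $G_{PX}(\beta^*+h)=\beta^*+\Pi\mathcal Th+o(\|h\|)$, where $\Pi$ projects along $\beta^*$ onto $\mathcal U=\{h:h^T\mathbf V\beta^*=0\}$.

For $h\in\mathcal U$, write $k=k'+c\beta^*$ in (7) with $k'\in\mathcal U$, and minimize over $c$. By (6), $\Pi\mathcal Th$ is the minimizer over $k'\in\mathcal U$ of
$$h^T\mathbf Vk'+\tfrac12\|k'-h\|^2_{\mathbf E_{PX}}+\tfrac12\Delta(k').$$
On $\mathcal U$ we have $\|h\|^2_{\mathbf E_{PX}}\ge\min_c\|h+c\beta^*\|_{\mathbf V}^2=\|h\|_{\mathbf V}^2$. The argument for EM therefore applies on $\mathcal U$, and gives (3) with $h$ restricted to $\mathcal U$. The restriction can be dropped, because replacing $h$ by $\Pi h$ preserves the denominator and does not increase the numerator.

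The denominators in (2) and (3) differ by $(h^T\mathbf E\beta^*)^2/\beta^{*T}\mathbf E\beta^*$. This gives the inequality and the condition for equality. ∎

## Appendix B Proof of Theorem 2

### B.1 Preliminaries

The rates are invariant under linear reparametrization, so we take $\boldsymbol\Sigma=\mathbf I$ and $\beta_0=\gamma e_1$. Replacing $(x_i,y_i)$ by $((2y_i-1)x_i,1)$ leaves $F$, $\mathbf V$ and $\mathbf E$ unchanged. The first column $\mathbf A$ of $\mathbf X$ then consists of independent copies of $A$, and the other columns are independent standard Gaussian vectors. Also
$$F(\beta)=\sum_i\chi(x_i^T\beta)+\tfrac12n\eta\|\beta\|^2,\qquad \chi(z)=\log(1+e^{-z}).$$
"With high probability" means with probability tending to one. The letter $c$ denotes positive constants independent of $n$. We use two known results about an $n\times k$ standard Gaussian matrix $\mathbf G$.

**Fact 1** (Gordon 1988; Thrampoulidis et al. 2015; Miolane and Montanari 2021). *Let $\mathbf g\in\mathbb R^n$ and $\mathbf g'\in\mathbb R^k$ be independent standard Gaussian vectors. Call $(h,u)$ feasible if $\|u-\|h\|\mathbf g\|\le h^T\mathbf g'$. For compact $\mathcal C\subset\mathbb R^k\times\mathbb R^n$,*
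$$\mathbb P\{\mathcal C\text{ contains a pair }(h,\mathbf Gh)\}\le2\,\mathbb P\{\mathcal C\text{ contains a feasible pair}\}.$$
*If $\mathcal C$ is convex, the same inequality holds for the complementary events.*

This is the Gaussian min–max theorem for $\min_{\mathcal C}\max_{\|y\|\le1}y^T(\mathbf Gh-u)$. In our applications $h$ is bounded, and we make $\mathcal C$ compact by restricting $\|u\|$ to a large multiple of $\sqrt n$.

**Fact 2** (Silverstein and Bai 1995). *Let $k/n\to\kappa$, and let $\mathbf D$ be a deterministic real diagonal matrix whose spectral distribution converges to the law of a bounded variable $d$. Then the spectral distribution of $\mathbf G^T\mathbf D\mathbf G/n$ converges almost surely to a law $\mu$. For $\operatorname{Im}x>0$, the function $t(x)=\kappa\int(y-x)^{-1}\mu(dy)$ satisfies $\mathbb E[td/(1+td)]=\kappa+xt$.*

By Gaussian integration by parts, the third equation in (4) is equivalent to
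$$\lambda\,\mathbb E[Zq]=-\sigma(\kappa-\eta\lambda).\tag{8}$$
To solve (4) for $\eta>0$, we follow the variational approach of Koriyama and Bellec (2025). Minimize $\mathbb E\chi(\alpha A+\sigma Z+w)+\eta(\alpha^2+\sigma^2)/2$ subject to $\|w\|_{L^2}\le\sigma\sqrt\kappa$. The problem is convex, continuous and coercive, so a minimizer exists. Let $q=q(\alpha A+\sigma Z+w)$ there. We have $\sigma>0$, since otherwise moving $(\sigma,w)$ in the direction $(1,\sqrt\kappa q/\|q\|_{L^2})$ would lower the objective. Optimality in $w$ gives $w=\lambda q$ with $\lambda\|q\|_{L^2}=\sigma\sqrt\kappa$. Varying $\alpha$ gives the first equation in (4), and scaling $(\sigma,w)$ gives (8).

### B.2 The Fitted Values

The next lemma is a version of known results (Sur and Candès 2019, Salehi et al. 2019, Asgari et al. 2025). We include a proof of the form we need.

**Lemma 1.** *With high probability $\beta^*$ exists. Write $\beta^*=(a,h)$ with $a\in\mathbb R$. Then, in probability, $(a,\|h\|)\to\theta^*$, and the empirical law of $(A_i,x_i^T\beta^*)$ converges to the law of $(A,z)$ in the Wasserstein distance $W_2$.*

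*Proof.* We apply Fact 1 to the last $p-1$ columns of $\mathbf X$, conditionally on $\mathbf A$. Restrict $\beta$ to the ball of radius $\|\theta^*\|+1$. Put $F^*=\mathbb E\chi(z)+\eta\|\theta^*\|^2/2$. Let $z_i^\circ=\alpha A_i+\sigma\mathbf g_i+\lambda q_i^\circ$, where $q_i^\circ=q(z_i^\circ)$.

The pair $h=\sigma\mathbf g'/\|\mathbf g'\|$, $u=\sigma\mathbf g+\sigma\|\mathbf g'\|q^\circ/\|q^\circ\|$ is feasible. By (4), it satisfies $\|\alpha\mathbf A+u-z^\circ\|=o_P(\sqrt n)$. The convex case of Fact 1, applied to a sublevel set of the objective, shows that the minimum of $F/n$ on the ball is at most $F^*+o_P(1)$.

Conversely, for any $a$ and any feasible pair, the vector $z'=a\mathbf A+u$ equals $a\mathbf A+b\mathbf g+w$ with $b=\|h\|$ and $\|w\|\le b\|\mathbf g'\|$. By (4), (8) and the law of large numbers, its objective value is, uniformly on the ball,
$$F^*+\frac1n\sum_i\{\chi(z_i')-\chi(z_i^\circ)+q_i^\circ(z_i'-z_i^\circ)\}+\frac{b\|\mathbf g'\|\|q^\circ\|-w^Tq^\circ}{n}+\frac\eta2\|(a,b)-\theta^*\|^2+o_P(1).$$
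The three middle terms are nonnegative. Suppose that they tend to zero. By strict convexity of $\chi$, the first forces $z_i'-z_i^\circ\to0$ in empirical probability. The second forces $\|w-b\lambda q^\circ/\sigma\|=o(\sqrt n)$, so that
$$z'=a\mathbf A+(b/\sigma)(z^\circ-\alpha\mathbf A)+o(\sqrt n).$$
Since $A$ and $z$ are linearly independent, $(a,b)\to\theta^*$ and $\|z'-z^\circ\|=o(\sqrt n)$.

By Fact 1, with high probability every point of the ball that violates the conclusion by a fixed amount has $F/n\ge F^*+c$. The minimizer on the ball therefore satisfies the conclusion. It is then an interior point, and so equals $\beta^*$. ∎

### B.3 Conditioning on the Minimizer

The weights in $\mathbf V$ and $\mathbf E$ depend on all of $\mathbf X$. We remove this dependence by a smoothed Kac–Rice argument.

Let $\zeta\sim N(0,\mathbf I_p)$ be independent of $\mathbf X$, and let $\tilde\beta$ solve $\nabla F(\tilde\beta)=\varepsilon\zeta$ when a solution exists. Almost surely, $\nabla F$ is a diffeomorphism onto an open set. So for fixed $n$, $\tilde\beta\to\beta^*$ as $\varepsilon\to0$ whenever $\beta^*$ exists. Choose $\varepsilon=\varepsilon_n\to0$ so fast that Lemma 1 holds for $\tilde\beta$, and that replacing $\beta^*$ by $\tilde\beta$ changes (3) and all eigenvalues of $\mathbf E^{-1}\mathbf V$ by $o_P(1)$. From now on the matrices are evaluated at $\tilde\beta$.

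Choose an orthonormal basis, depending only on $\tilde\beta$, that starts with $e_1$ and in which $\tilde\beta=(a,b,0,\dots,0)$ with $b>0$. In this basis write $\mathbf X=[\mathbf A,\mathbf B,\mathbf G_0]$. Put $z_i=aA_i+bB_i$, $\mathbf q=(q(z_i))_i$ and $k=p-2$. Define $\mathbf G$ by
$$\mathbf G_0=\mathbf C\mathbf G,\qquad \mathbf C=(\mathbf I+\mathbf q\mathbf q^T/\varepsilon^2)^{-1/2}.$$

**Lemma 2.** *Given $(\tilde\beta,\mathbf A,\mathbf B)$, the matrix $\mathbf G$ has a density with respect to the standard Gaussian law, and the $L^2$ norm of this density is at most $p$.*

*Proof.* Let $\phi_\varepsilon$ be the $N(0,\varepsilon^2\mathbf I_p)$ density. By a change of variables, the law of $(\mathbf X,\tilde\beta)$ on the event that $\tilde\beta$ exists is
$$\phi_\varepsilon\{\nabla F(\beta)\}\,\det\nabla^2F(\beta)\,d\beta\,\mathbb P(d\mathbf X).$$
For fixed $\beta$, the matrix $\mathbf G_0$ is standard Gaussian under $\mathbb P$ and independent of $(\mathbf A,\mathbf B)$. The first two coordinates of $\nabla F(\beta)$ do not involve $\mathbf G_0$, and the others equal $-\mathbf G_0^T\mathbf q$. So the factor $\phi_\varepsilon$ changes the covariance of each column of $\mathbf G_0$ to $\mathbf C^2$.

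Take the Schur complement of the leading $2\times2$ block of $\nabla^2F$. This shows that the density of $\mathbf G$ is proportional to $\det(\mathbf G^T\mathbf N\mathbf G+n\eta\mathbf I)$, where $\mathbf N\succeq0$ depends only on the conditioning variables.

By rotation invariance, we may take $\mathbf N$ diagonal when computing the norm. By expansion in principal minors and the Cauchy–Binet formula, the determinant is a nonnegative combination of squared minors of $\mathbf G$. A squared $j\times j$ minor is distributed as a product of independent chi-square variables with $1,\dots,j$ degrees of freedom. Its $L^2$ norm is therefore $\{(j+1)(j+2)/2\}^{1/2}\le p$ times its mean. Minkowski's inequality completes the proof. ∎

By the Cauchy–Schwarz inequality, an event of exponentially small Gaussian probability thus has conditional probability tending to zero. By Lemma 1 and passage to subsequences, it suffices to prove exponential bounds in the following model. The matrix $\mathbf G$ is standard Gaussian. The quantities $(a,b,\mathbf A,\mathbf B)$ are deterministic, with $(a,b)\to\theta^*$ and with the empirical law of $(A_i,z_i)$ converging in $W_2$ to that of $(A,z)$.

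### B.4 The Bulk of the Spectrum

Fix $s\in(0,1)$, and put
$$\mathbf D=\mathrm{diag}\{d_s(z_i)\},\qquad \mathbf K=\mathbf G^T\mathbf D\mathbf G/n+\eta(1-s)\mathbf I .$$

**Lemma 3.** *(i) If $s>g_{\rm bulk}$, then with high probability $\mathbf K$ has at least $cn$ eigenvalues below $-c$.*

*(ii) If $s<g_{\rm bulk}$, then $\mathbf K\succeq c\mathbf I$ with high probability. Moreover, for every continuous $f$ of at most linear growth, the vector $\mathbf f=(f(A_i,z_i))_i$ satisfies*
$$n^{-2}\,\mathbf f^T\mathbf G\mathbf K^{-1}\mathbf G^T\mathbf f\to\mathbb E\frac{f^2}{d_s+1/t_s}\qquad\text{in probability.}\tag{9}$$

*Proof.* Let $\mu$ be the limiting spectral law of $\mathbf K$, and let $t(x)=\kappa\int(y-x)^{-1}\mu(dy)$. Fact 2 gives
$$\psi_s\{t(x)\}=\kappa+x\,t(x).\tag{10}$$
We first show, as in Silverstein and Choi (1995), that $t(x)$ is admissible for real $x$ to the left of the support of $\mu$. At such a point $t>0$ and $t'>0$, so $t$ has a local analytic inverse. By (10), $\psi_s$ extends analytically from the upper half-plane across $t(x)$, with real values on the real axis. By Stieltjes inversion, $-1/t(x)$ lies outside the support of the law of $d_s(z)$. This support is the closure of the range of $d_s$, because $z$ has a positive density. As $t(x)$ increases continuously from $t(-\infty)=0$, it is admissible, and (10) holds at $x$.

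(i) It suffices to show that $\mu(-\infty,0)>0$. Suppose not. Since $\inf d_s<0$, admissible values are bounded, so $t(x)$ has a finite positive limit as $x\uparrow0$. By (10), $\psi_s\{t(x)\}\to\kappa$. For $s'<s$,
$$\psi_{s'}(t)-\psi_s(t)\ge(s-s')\,t\,\mathbb E\omega/(1+t/4)^2 .$$
Hence every $s'<s$ satisfies $s'\le g_{\rm bulk}$, a contradiction.

(ii) Choose an admissible $t$ with $\psi_s(t)>\kappa$. A feasible pair with $\|h\|=1$ has $\|u-\mathbf g\|\le\|\mathbf g'\|$. Therefore
$$u^T\mathbf Du\ge\min_{u'}\Big\{u'^T\mathbf Du'+\frac{\|u'-\mathbf g\|^2}t\Big\}-\frac{\|\mathbf g'\|^2}t=\sum_i\frac{\mathbf D_{ii}\,\mathbf g_i^2}{1+t\mathbf D_{ii}}-\frac{\|\mathbf g'\|^2}t .$$
Fact 1 gives $\lambda_{\min}(\mathbf K)\ge\{\psi_s(t)-\kappa\}/t-o_P(1)$. So (10) holds for all $x\le0$, which shows that $t(0)$ is the smallest positive root of $\psi_s=\kappa$. Thus $n^{-1}\operatorname{tr}\mathbf K^{-1}\to t_s$.

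Put $\boldsymbol\Theta=\mathbf G\mathbf K^{-1}\mathbf G^T/n$. Its operator norm is bounded with high probability. Let $G_i^T$ be row $i$ of $\mathbf G$, and let $\mathbf K_{(i)}$ be $\mathbf K$ with $\mathbf D_{ii}$ replaced by zero. By the Sherman–Morrison formula,
$$\boldsymbol\Theta_{ii}=\frac{\hat t_i}{1+\mathbf D_{ii}\hat t_i},\qquad \hat t_i=G_i^T\mathbf K_{(i)}^{-1}G_i/n .$$
For any sequence $i=i_n$, the previous paragraph applies to $\mathbf K_{(i)}$, which is independent of $G_i$. Hence $\max_i\mathbb P(|\hat t_i-t_s|>\epsilon)\to0$ for each $\epsilon>0$. It follows that $n^{-1}\sum_i\mathbf f_i^2\boldsymbol\Theta_{ii}$ converges to the right side of (9).

Multiplying the rows of $\mathbf G$ by independent random signs preserves its law and does not change $\mathbf K$. Over these signs, $n^{-1}\sum_{i\ne j}\mathbf f_i\mathbf f_j\boldsymbol\Theta_{ij}$ has mean zero and variance at most $2n^{-2}\|\boldsymbol\Theta\|^2\|\mathbf f\|^2\max_j\mathbf f_j^2$. This tends to zero in probability, since $W_2$ convergence implies $\max_j\mathbf f_j^2=o(n)$. ∎

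### B.5 Completion of the Proof

Write $\mathbf E_{EM}=\mathbf E$ and $\mathbf M_\bullet=(\mathbf V-s\mathbf E_\bullet)/n$. By Theorem 1, $1-r_\bullet>s$ if $\mathbf M_\bullet\succ0$, and $1-r_\bullet<s$ if $\mathbf M_\bullet$ has a negative eigenvalue. We claim that the following hold with high probability.

1. If $s<g_\bullet$, then $\lambda_{\min}(\mathbf M_\bullet)\ge c$.
2. If $g_\bullet<s<g_{\rm bulk}$, then $\lambda_{\min}(\mathbf M_\bullet)\le-c$.
3. If $s>g_{\rm bulk}$, then $\mathbf M_\bullet$ has at least $cn$ eigenvalues below $-c$.

The lower right $k\times k$ block of $\mathbf M_\bullet$ differs from $\mathbf K$ by a matrix of rank at most three. So claim 3 follows from Lemma 3(i) and interlacing.

Now let $s<g_{\rm bulk}$ and $t=t_s$. Let $f=(f_1,\dots,f_m)^T$ be a basis for the span of the functions $d_sA$, $d_sz$, $d_sq$, $q$ and $\omega z$. These basis functions are linearly independent in $L^2$, because $(A,z)$ has a positive density. For $(\theta,h)\in\mathbb R^2\times\mathbb R^k$, put $\xi=n^{-1}\sum_if(A_i,z_i)(\mathbf Gh)_i$. We have $\mathbf C=\mathbf I-\{1-o(1)\}\mathbf q\mathbf q^T/\|\mathbf q\|^2$. Expanding the quadratic form therefore gives
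$$(\theta,h)^T\mathbf M_\bullet(\theta,h)=h^T\mathbf Kh+\mathcal Q_n(\theta,\xi),\tag{11}$$
where $\mathcal Q_n$ is a deterministic quadratic form on $\mathbb R^{2+m}$ converging to a form $\mathcal Q$. For $w\in L^2$, let $w^\circ$ be its projection orthogonal to $q$. The same expansion in $L^2$ reads
$$(\mathcal V-s\mathcal E_\bullet)(\theta,w^\circ)=\mathbb E[d_sw^2]+\mathcal Q(\theta,\mathbb E[fw]).$$

For given $\xi$, the minimum of $h^T\mathbf Kh$ is $\xi^T\boldsymbol\Gamma_n^{-1}\xi$, where $\boldsymbol\Gamma_n$ has entries $n^{-2}\mathbf f_j^T\mathbf G\mathbf K^{-1}\mathbf G^T\mathbf f_l$. By (9) and polarization, $\boldsymbol\Gamma_n\to\boldsymbol\Gamma=\mathbb E[ff^T/(d_s+1/t)]\succ0$. But $\xi^T\boldsymbol\Gamma^{-1}\xi$ is also the minimum of $\mathbb E[(d_s+1/t)w^2]$ subject to $\mathbb E[fw]=\xi$. So the minimum of (11) for given $(\theta,\xi)$ is a quadratic form on $\mathbb R^{2+m}$ that converges in probability to
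$$\Omega(\theta,\xi)=\min_{w:\ \mathbb E[fw]=\xi}\big\{(\mathcal V-s\mathcal E_\bullet)(\theta,w^\circ)+\mathbb Ew^2/t\big\}.$$

If $s<g_\bullet$, then $s<\Phi_\bullet(t)$ by monotonicity. The expression in braces is then at least $\{1-s/\Phi_\bullet(t)\}(\mathcal V+\mathbb Ew^2/t)$, so $\Omega$ is positive definite. Thus (11) is at least $c(\|\theta\|^2+\|\xi\|^2)$. By Lemma 3(ii), it is also at least $c\|h\|^2-O(\|\theta\|^2+\|\xi\|^2)$. A convex combination of these bounds proves claim 1.

If $g_\bullet<s<g_{\rm bulk}$, take $s'\in(g_\bullet,s)$. Then $s>s'\ge\Phi_\bullet(t_{s'})\ge\Phi_\bullet(t)$, so $\Omega$ takes a negative value. The corresponding minimizing $h$ has bounded norm because $\mathbf K\succeq c\mathbf I$. This proves claim 2.

On the set $\|\mathbf G\|\le(2+\sqrt\kappa)\sqrt n$, each ordered eigenvalue of $\mathbf M_\bullet$ is $O(n^{-1/2})$-Lipschitz in $\mathbf G$ for the Frobenius norm. The complement of this set has exponentially small probability. Gaussian concentration about the median, applied to a Lipschitz extension, shows that claims 1–3 hold with probability $1-O(e^{-cn})$ after reducing $c$. Lemma 2 transfers them to the original model. Since always $1-r_\bullet\le1$, this proves $1-r_\bullet\to g_\bullet$.

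Finally, the EM Jacobian $\mathbf J=\mathbf I-\mathbf E^{-1}\mathbf V$ is self-adjoint and positive semi-definite for the $\mathbf V$ inner product. By the implicit function theorem, the search over $\mathcal S$ replaces it by $\Pi_{\mathcal S}\mathbf J$, where $\Pi_{\mathcal S}$ is the $\mathbf V$-orthogonal projection with kernel $\mathcal S$. By interlacing, $r_{\mathcal S}$ is at least the $(j_n+1)$th largest eigenvalue of $\mathbf J$. For every $s\in(g_{\rm bulk},1)$, claim 3 shows that this eigenvalue exceeds $1-s$ with high probability. ∎

## Appendix C Proof of Theorem 3

### C.1 The Sur–Candès Equations near the Threshold

In C.1–C.3 we take $\eta=0$ and $\delta\downarrow0$. Put
$$\tau=\alpha/\sigma,\qquad Y=\tau A+Z,\qquad T=\lambda/\sigma,\qquad Q=Tq(z),\qquad \Lambda=\log(1+\lambda).$$
Then $Q\in(0,T)$ is a decreasing function of $Y$, and
$$z=\sigma(Y+Q)=\log(T/Q-1).$$
Equations (4) and (8) become $\mathbb E[AQ]=0$, $\mathbb EQ^2=\kappa$ and $\mathbb E[ZQ]=-\kappa$. They imply $\mathbb E[zQ]=0$. They also imply that, for every $\tau'$ and $Y'=\tau'A+Z$,
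$$M(\tau')-\kappa=\mathbb E(Q-Y'_-)^2+2\,\mathbb E[QY'_+].\tag{12}$$

**Lemma 4.** *We have $\tau\to\tau_c$, $Q\to(\tau_cA+Z)_-$ in $L^2$, and $z\to\infty$ in probability. Moreover,*
$$\Lambda\sim\log\sigma\sim\frac{T^2}{2v}\sim L,\qquad \sigma\delta\sim\frac{\mu_-\log L}{2L}.$$
*The tail moments $I_j=\mathbb E[(-Y-T)^j;\,Y<-T]$ satisfy $I_j=\sigma^{-1+o(1)}$ for each fixed $j\ge0$, and*
$$\lambda I_1\sim\mu_-\log T,\qquad \sigma I_0\to\infty,\qquad I_1^2/I_0\sim\delta/2 .$$

*Proof.* Taking $\tau'=\tau_c$ in (12) gives the $L^2$ limit of $Q$. That limit is unbounded, so $T\to\infty$, and hence $z\to\infty$ in probability. As a function on $\mathbb R^2$, $Q$ is constant along the direction $(1,-\tau)$. Its limit is therefore constant along every limit of these directions, which forces $\tau\to\tau_c$. Since $z/\sigma=Y+Q$ is tight, $\sigma\to\infty$.

With $v_\tau=1+\tau^2$, the density of $Y$ is
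$$f(y)=2v_\tau^{-1/2}\phi(y/\sqrt{v_\tau})\;\mathbb E\,\pi\{\gamma(\tau y/v_\tau+Z/\sqrt{v_\tau})\}.$$
It has uniformly Gaussian tails, and $(\log f)'(y)=-y/v_\tau+O(1)$. Hence
$$I_j\sim\Gamma(j+1)(v/T)^{j+1}f(-T),\qquad \log f(-T)\sim-T^2/(2v).\tag{13}$$
Next we claim that
$$|Q-\min(Y_-,T)|\le\Lambda/\sigma .\tag{14}$$
If $-T/2\le Y\le0$, the difference is $z/\sigma$. Here $0\le z\le\sigma Q\le\lambda e^{-z}$, which gives $z\le\Lambda$. For $Y>0$, the bound follows by monotonicity of $Q$. For $Y<-T/2$, it follows from the symmetry $(Y,Q,z)\mapsto(-T-Y,\,T-Q,\,-z)$.

We now use $\mathbb E[z_+Q]=\mathbb E[z_-Q]$. The variable $z_+Q/\log T$ converges in probability to $(\tau_cA+Z)_-$ and is at most $Q+1$ for large $T$. So $\mathbb E[z_+Q]\sim\mu_-\log T$.

On $\{Y<-T\}$ we have $Q>T/2$ and $z_-\ge\sigma(-Y-T)$. Thus $\lambda I_1=O(\log T)$, and (13) gives $\Lambda=O(T^2)$. Since $z<0$ exactly when $Y<-T/2$, (14) yields
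$$|\mathbb E[z_-Q]-\lambda I_1|\le\Lambda I_1+\Lambda T\,\mathbb P(Y<-T/2)\to0 .$$
Therefore $\lambda I_1\sim\mu_-\log T$. By (13), it follows that $\Lambda\sim\log\sigma\sim T^2/(2v)$, $I_j=\sigma^{-1+o(1)}$ and $\sigma I_0\sim\lambda I_1/v\to\infty$.

Take $\tau'=\tau$ in (12). By (14), $\|Q-Y_-\|_{L^2}=I_2^{1/2}+O(\Lambda/\sigma)$. Also $Q\le Te^{-\sigma Y}$, so $\mathbb E[QY_+]=O(T/\sigma^2)$. Hence $M(\tau)-\kappa\sim I_2$. By (14) and Hölder's inequality,
$$|M'(\tau)|=2|\mathbb E[A(Q-Y_-)]|=O(\Lambda/\sigma+I_{4/3}^{3/4})\le\sigma^{-3/4+o(1)}.$$
As $M''$ is continuous and positive, $M(\tau)-M(\tau_c)=O\{M'(\tau)^2\}=o(I_2)$. So $\delta\sim I_2$. The remaining claims follow from $I_2\sim2vI_1/T\sim2I_1^2/I_0$. ∎

### C.2 The Edge of the Bulk

Write $Y(z)=z/\sigma-Tq(z)$. The density of $z$ is
$$\sigma^{-1}f\{Y(z)\}\{1+\lambda\nu(z)\}.\tag{15}$$
Set $t=k\lambda$ and $s=x/\lambda$, with $k\in[1,3]$ and $x\in(0,1]$. Such $t$ are admissible, since $ts\omega\le3/4$. Using $\kappa=\psi_0(\lambda)$ and (15),
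$$\psi_s(t)-\kappa=\frac1\sigma\int f\{Y(z)\}\,\frac{(k-1)\lambda\nu-kx\omega}{1+k\lambda\nu-kx\omega}\,dz .$$
The denominator is $(1+k\lambda\nu)\{1+o(1)\}$ uniformly, because $\sup_z\omega/(1+\lambda\nu)\to0$. Let $f_0=\lim f(0)>0$. Then, uniformly in $k$,
$$\int\frac{f\{Y(z)\}\,\lambda\nu}{1+k\lambda\nu}\,dz\sim\frac{f_0\Lambda}k,\qquad \int\frac{f\{Y(z)\}\,\omega}{1+k\lambda\nu}\,dz\sim\frac{f_0\Lambda}2 .$$

For the first integral, the integrand tends uniformly to $f_0/k$ on $[2\log T,(1-\epsilon)\Lambda]$. The rest of the positive axis contributes $O(\epsilon\Lambda+\log T)$. The negative axis contributes $o(\Lambda)$, since $Y(z)<-T/2$ there.

For the second integral, the range $|z|\le2\Lambda$ contributes $O(\log\Lambda)$. For $z>2\Lambda$, the integrand is $\{1+o(1)\}f\{z/\sigma+o(1)\}/(2z)$, whose integral is asymptotic to $f_0(\log\sigma)/2$. For $z<-2\Lambda$, we have $f\{Y(z)\}=O(e^{-cT^2-cz^2/\sigma^2})$ for a constant $c>0$, so the contribution is $o(\Lambda)$.

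We conclude that, uniformly in $k$ and $x$,
$$\frac{\sigma}{f_0\Lambda}\{\psi_{x/\lambda}(k\lambda)-\kappa\}\to1-\frac1k-\frac{kx}2 .\tag{16}$$
If $x<1/2$, the limit is positive at $k=2$. If $x>1/2$, it is negative on $[1,3]$. For $x\ge0.4$, it is smaller at $k=3$ than at $k=2$ by at least $1/30$, so by concavity $\psi_s$ decreases beyond $3\lambda$. Finally, $\psi_s(t)<\kappa$ for $t\le\lambda$. Together with $\psi_s'(t_s)>0$ and the monotonicity of $t_s$, these facts give
$$g_{\rm bulk}\sim\frac1{2\lambda},\qquad \lambda<t_s\le3\lambda\quad\text{for all }s<g_{\rm bulk}.\tag{17}$$
Equation (16) also shows that $t_s\sim\lambda$ whenever $\lambda s\to0$.

### C.3 Proof of Part (a)

All estimates below are uniform in $t\in[\lambda,3\lambda]$. Write $u=aA+bz+w$, and put
$$\rho=\frac1{1+t\nu},\qquad \mathcal N=t\,\mathbb E[\nu u^2]+\mathbb Ew^2 ,$$
so that $t\Phi_\bullet(t)=\inf\mathcal N/\mathcal E_\bullet$. Since $A$ and $z$ are orthogonal to $Q$, the constraint on $w$ is $\mathbb E[uQ]=0$. With $\bar u=aA+bz$, completing the square gives $\mathcal N=\mathbb E[(1-\rho)\bar u^2]+\mathbb E[(u-\rho\bar u)^2/\rho]$. Hence
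$$\min_w\mathcal N=\mathbb E[(1-\rho)\bar u^2]+\frac{(\mathbb E[\rho Q\bar u])^2}{\mathbb E[\rho Q^2]} .\tag{18}$$

On $\{-2\le Y\le-1\}$, (14) shows that $z/\log T\to1$ and $\lambda\nu=\sigma Q(1-Q/T)\to\infty$ uniformly. The Gram matrix of $(A,1)$ on this event has a positive definite limit. So $\mathcal N\ge c_0a^2$ for a constant $c_0>0$. Since $\omega\le1/4$ and $\mathbb E[\omega A^2]\to0$, we obtain
$$\{\mathbb E[\omega(aA+w)^2]\}^{1/2}\le\{\tfrac12+o(1)\}\,\mathcal N^{1/2}.\tag{19}$$

**PX-ECME.** We have $\mathcal E_{PX}=\min_{b'}\mathbb E[\omega(u-b'z)^2]\le\mathbb E[\omega(aA+w)^2]$. Thus $t\Phi_{PX}(t)\ge4-o(1)$ by (19). For small $\delta$, (17) then gives $\Phi_{PX}(t_s)>1/\lambda>s$ for all $s<g_{\rm bulk}$. Hence
$$g_{PX}=g_{\rm bulk}\sim\frac1{2\sigma T},$$
and Lemma 4 gives the stated formula.

**EM.** Let $\mathcal N_1$ be the infimum of $\mathcal N$ subject to $b=1$. By (19) and the triangle inequality,
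$$\{t\Phi_{EM}(t)\}^{-1/2}=(\mathbb E[\omega z^2]/\mathcal N_1)^{1/2}+O(1).\tag{20}$$
By Lemma 4, $\mathbb E[\omega z^2]=\sigma\,\mathbb E|Y+Q|/2+O(1)\sim\sigma\mu_+/2$.

To evaluate $\mathcal N_1$, we split $\mathbb E[\rho Q^j]$, for $j\in\{4/3,2\}$, and $\mathbb E[\rho Qz]$ into three ranges.

- The event $\{z<-2\Lambda\}$ equals $\{Y<-T+O(\Lambda/\sigma)\}$. On it, $\rho\to1$ and $Q/T\to1$ uniformly, and $z=\sigma(Y+T)+O(\Lambda)$. The contributions are asymptotic to $T^jI_0$ and $-\lambda I_1$.
- On $\{|z|\le2\Lambda\}$, we have $\rho(1+\lambda\nu)\le1$, and $Q^jf(Y)$ is bounded because $Q\le|Y|+1$. By (15), the contributions are $O(\Lambda/\sigma)$ and $O(\Lambda^2/\sigma)$.
- On $\{z>2\Lambda\}$, we have $Q\le Te^{-z}$, and the contributions are $o(1/\sigma)$.

Since $\Lambda=O(T^2)$ and $\sigma I_0\to\infty$, it follows that
$$\mathbb E[\rho Q^2]\sim T^2I_0,\qquad \mathbb E[\rho Qz]\sim-\lambda I_1,\qquad |\mathbb E[\rho QA]|\le\sigma^{-3/4+o(1)} ,$$
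where the last bound uses Hölder's inequality and the case $j=4/3$.

Take $a=0$ and $b=1$ in (18). The first term is $O(\Lambda^2)$, because $1-\rho\le\min(1,3\lambda e^{-|z|})$. The second is asymptotic to
$$\frac{\lambda^2I_1^2}{T^2I_0}\sim\frac{\sigma^2\delta}2=\sigma^{1+o(1)} .$$
Any $a$ that does better satisfies $|a|\le\sigma^{1/2+o(1)}$, since $\mathcal N\ge c_0a^2$. For such $a$ we have $a\,\mathbb E[\rho QA]\to0$, while $\lambda I_1\to\infty$. So the second term of (18) has the same asymptotic value, and $\mathcal N_1\sim\sigma^2\delta/2$.

As $\sigma\delta\to0$, (20) gives $t\Phi_{EM}(t)\sim\sigma\delta/\mu_+$. Now take $s=(1\pm\epsilon)\sigma\delta/(\mu_+\lambda)$. Then $\lambda s\to0$, so $s<g_{\rm bulk}$, $t_s\sim\lambda$ and $s/\Phi_{EM}(t_s)\to1\pm\epsilon$. By (5),
$$g_{EM}\sim\frac{\sigma\delta}{\mu_+\lambda}=\frac{\delta}{\mu_+T}\sim\frac{\delta}{\mu_+\sqrt{2vL}} .\qquad∎$$

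### C.4 Proof of Part (b)

Let $\eta\to\infty$. By (4), $\lambda\le\kappa/\eta$, $|\alpha|\le1/\eta$ and $\sigma\le\lambda/\sqrt\kappa$. So $z\to0$ in probability and $\lambda/\sigma\to2\sqrt\kappa$. In particular, $|B|\le|Z|+O(1)$. With $\bar u=\theta_1A+\theta_2B$, dominated convergence gives $\mathbb E[(\omega-\nu)\bar u^4]=o(1)\|\theta\|^4$.

Take $\eta\ge1$ and $s<g_{\rm bulk}$. Write $t=t_s$, $d=d_s$, $\rho=1/(1+td)$ and $\eta_s=\eta(1-s)$. Note that $d\le(1-s)/4$ and $d_-\le\omega-\nu$.

We first show that $\eta_s$ is bounded away from zero, uniformly in $s$ and $\eta$. This is clear if $s\le1/2$. If $s>1/2$, admissibility gives $t\le t_0=1/|\inf d_{1/2}|$. Then $\kappa=\psi_s(t)\le t_0(1-s)(\eta+1/4)\le2t_0\eta_s$.

Next, $\psi_s'(t)=\mathbb E[d\rho^2]+\eta_s>0$ gives $\mathbb E[d_-\rho^2]\le2\eta_s$. Minimizing pointwise over $w$ and applying the Cauchy–Schwarz inequality,
$$\mathcal V-s\mathcal E_{EM}+\mathbb Ew^2/t\ \ge\ \eta_s\|\theta\|^2+\mathbb E[d\rho\bar u^2]\ \ge\ \eta_s\|\theta\|^2-\big\{2\eta_s\,\mathbb E[(\omega-\nu)\bar u^4]\big\}^{1/2}.$$
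For large $\eta$, the right side is nonnegative for all $\theta$ and all $s<g_{\rm bulk}$. So $\Phi_{EM}(t_s)\ge s$ for all such $s$. Since $\Phi_{EM}(t_s)$ is nonincreasing in $s$, the inequality is strict. Therefore $g_{EM}=g_{\rm bulk}$, and $g_{PX}$ lies between the two. ∎

## References

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* 48, 27–42.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1–38.

Drusvyatskiy, D. and Lewis, A. S. (2018). Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research* 43, 919–948.

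Durante, D. and Rigon, T. (2019). Conditionally conjugate mean-field variational Bayes for logistic models. *Statistical Science* 34, 472–485.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics* 1317, 84–106.

Green, P. J. (1990). On use of the EM algorithm for penalized likelihood estimation. *Journal of the Royal Statistical Society B* 52, 443–452.

He, Y. and Liu, C. (2012). The dynamic 'expectation–conditional maximization either' algorithm. *Journal of the Royal Statistical Society B* 74, 313–336.

Henderson, N. C. and Ouyang, Z. (2023). Parameter-expanded ECME algorithms for logistic and penalized logistic regression. arXiv:2304.03904.

Jaakkola, T. S. and Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. *Statistics and Computing* 10, 25–37.

Koriyama, T. and Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. *International Conference on Machine Learning*. arXiv:2501.03163.

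Liang, J., Fadili, J. and Peyré, G. (2017). Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization* 27, 408–437.

Liu, C. and Rubin, D. B. (1994). The ECME algorithm: a simple extension of EM and ECM with faster monotone convergence. *Biometrika* 81, 633–648.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika* 85, 755–770.

Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*. arXiv:1912.02143.

Maillard, A., Bonnaire, T. and Biroli, G. (2026). Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics* 49, 2313–2335.

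Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya–Gamma latent variables. *Journal of the American Statistical Association* 108, 1339–1349.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Salehi, F., Abbasi, E. and Hassibi, B. (2019). The impact of regularization on high-dimensional logistic regression. *Advances in Neural Information Processing Systems* 32.

Scott, J. G. and Sun, L. (2013). Expectation-maximization for logistic regression. arXiv:1306.0040.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* 54, 175–192.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* 54, 295–309.

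Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences* 116, 14516–14525.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Conference on Learning Theory*, 1683–1709.
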